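# Adversarial Wiretap Channel with Public Discussion and Late Eavesdropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial wiretap channel, an adversary reads a fraction $\rho_r$ of a codeword and adds errors to a fraction $\rho_w$, touching a fraction $\rho$ in all. Wang and Safavi-Naini showed that public discussion gives perfect secrecy whenever $\rho<1$, over an alphabet that grows with the codeword. Perfect secrecy also defeats a *late* adversary, who may postpone her adaptive reading until she has heard the discussion. The classical repetition protocol for small alphabets does not.

We determine exactly when a late adversary can be defeated over a fixed alphabet of size $q$. For protocols that send one long codeword, positive rate with statistical secrecy is possible if and only if $\rho+\rho_w/(q-1)<1$. The protocol has three message rounds for $q=2$ and four otherwise. Its rate is small and its decoder is not efficient. For $q=2$ we exhibit a strip inside this region where no such protocol can send even one bit with perfect secrecy, however long the discussion. Finally, if the adversary's limits apply to each of many codewords of a fixed length, then $\rho<1$ suffices for perfect secrecy over every alphabet.

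## 1 Introduction

Wyner [1] showed that channel noise can replace a secret key. Ozarow and Wyner [2] let the eavesdropper choose which symbols she sees. In an adversarial wiretap (AWTP) channel she also chooses which symbols to corrupt.

Wang and Safavi-Naini [3] added an authenticated public discussion (PD) channel. They proved that what matters is then the fraction $\rho$ of symbols that are read *or* corrupted. Their three-round protocol has perfect secrecy and rate approaching the optimum $1-\rho$. Its alphabet grows with the length of the codeword.

#### Motivation

Physical channels have small alphabets. For the binary channel without discussion, positive rate is possible if $\rho_r<1-h(\rho_w)$ and impossible if $\rho_r>(1-2\rho_w)^2$, where $\rho_w<1/2$ [4]. We ask how far discussion extends this range, and how much of the guarantee of [3] survives.

That guarantee does not depend on *when* Eve reads (Lemma 1). She may hear the whole discussion first and then decide which symbols to look at. This is the relevant threat when the symbols pass through relays that keep logs, or stay in a memory that can be probed.

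Over small alphabets, discussion is classically exploited by the repetition protocol [5]. The parties reveal the differences between their bits within blocks of length $k$, and keep the blocks in which these agree. A late adversary reads one bit of each surviving block and learns everything. She needs a read fraction of at most $1/k$, while $k$ must tend to infinity near the limit of feasibility.

### 1.1 Our work

#### Model and Definitions

An *early* adversary finishes reading a codeword before it is delivered. A *late* adversary may read at any time, within the same limits. Both are adaptive and computationally unbounded. For an alphabet of size $q$, put

$$\Delta=1-\rho-\frac{\rho_w}{q-1}.$$

Unless stated otherwise, a protocol uses the AWTP channel once, with length $N\to\infty$.

#### Bounds

If $\Delta\le0$, positive rate is impossible even against an early adversary (Theorem 1). This bound uses standard methods.

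The second bound separates perfect from statistical secrecy. For $q=2$ and $0\le\Delta<\min\{(\rho-\rho_w)/20,(1-\rho)/85\}$, every perfectly secret protocol has decoding error at least $1/2-o(1)$ (Theorem 2). The number of public messages is unrestricted.

#### Construction

The main result is a protocol of positive rate against late adversaries, for every $q$ and every $\Delta>0$ (Theorem 3). Its leakage and error are exponentially small. *Hence hearing the discussion before reading does not enlarge the set of channels on which Eve can prevent communication at positive rate.*

For $q=2$ and $\rho=\rho_r+\rho_w$, the condition is $\rho_r+2\rho_w<1$. Take $\rho_w=0.45$. Codes without discussion fail for $\rho_r>0.01$, whereas our protocol tolerates every $\rho_r<0.1$. At $\rho_r=0.096$ perfect secrecy is impossible.

In the construction, Bob publishes many very noisy copies of his string, each multiplied by a secret sign. Alice selects copies that are unusually well aligned with her own string, and their signs become the raw key. Since the parties select copies rather than positions, Eve has nothing on which to concentrate her reading.

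The analysis must overcome two advantages of a late adversary. She can test sequentially, and so spend her budget where she is still uncertain. She also sees the hash function and its values before she reads.

### 1.2 Relation with SMT-PD

In secure message transmission with public discussion (SMT-PD), $t$ of $N$ wires are corrupted, and $t<N$ suffices [6]. The usual protocols identify honest wires by testing long strings sent over them. This fails if the adversary can move after every symbol. We show that $t<N$ still gives perfect secrecy and positive rate, for fixed $N$, even when a symbol is one bit (Theorem 4).

### 1.3 Related Work

Key agreement by public discussion is due to Maurer [5] and to Ahlswede and Csiszár [7]. Key agreement over large-alphabet AWTP channels is studied in [8].

For memoryless sources with an erasure eavesdropper, feasibility thresholds were found by Maurer and Wolf [9] and by Gohari, Günlü and Kramer [10]. Holenstein [11] found the corresponding threshold for weak bit agreement. The inequality $\Delta>0$ is the analogue of those thresholds. In those works, the positions exposed to Eve do not depend on the discussion. What is new here is that the threshold can be reached when they do. Leakage chosen after a ciphertext is seen has been studied in the computational setting [12].

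Our selection step resembles postselection in continuous-variable quantum key distribution [13], applied to random projections. We also use a random permutation to randomize errors [14], a product argument for decision trees in the spirit of [15], and the hashing method of adaptive exposure-resilient cryptography [16].

Theorem 2 rests on a property of binary secret sharing. With perfect privacy and exact reconstruction, small shares force a gap between the two thresholds [17]. The gap disappears when both requirements are statistical [18]. Lemma 2 shows that perfect privacy alone forces a linear gap. Related estimates were known for symmetric distributions [19].

Message transmission against adversaries that move between rounds, with long messages in each round, is studied in [20].

### 1.4 Organization

Sections 2 and 3 give the definitions. Section 4 proves the bounds, Section 5 gives the construction, and Section 6 treats SMT-PD. Section 7 lists open problems. The longer proofs are in the appendices.

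## 2 Preliminaries

We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, $h$ for binary entropy and $\mathbf{SD}$ for statistical distance. The function $\log$ has base two. The restriction of a vector $x$ to a set $R$ is $x_R$. Besides Hoeffding's inequality, we use three known facts.

**(F1)** [21] Suppose $(S,V)$ and $(S',V')$ are at statistical distance at most $\zeta\le1$, and $S,S'$ take values in $\mathcal S$. Then
$$|\mathsf H(S|V)-\mathsf H(S'|V')|\le2\zeta\log|\mathcal S|+(1+\zeta)h\big(\tfrac{\zeta}{1+\zeta}\big).$$

**(F2)** [22] Let $k\ge4$ be even, and let $X$ be a sum of $k$-wise independent variables in $[0,1]$, with mean $\mu$. Then
$$\Pr(|X-\mu|\ge A)\le8\big((k\mu+k^2)/A^2\big)^{k/2}.$$

**(F3)** [5, 7] Suppose Alice and Bob start with independent data, exchange public messages, and make $T$ uses of a memoryless channel. The channel takes $C$ from Alice and gives $C'$ to Bob and $Z$ to Eve. Given the public messages and Eve's outputs, the mutual information between the final views of Alice and Bob is at most $T\max_{P_C}\mathsf I(C;C'|Z)$.

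### 2.1 Channel Models

Let $\Sigma$ be an abelian group of order $q\ge2$. The parameters are nonnegative and satisfy
$$\max(\rho_r,\rho_w)\le\rho\le\min(1,\rho_r+\rho_w).$$

**Definition 1.** In an invocation of the *AWTP channel* of length $N$, Alice sends $c\in\Sigma^N$ and Bob receives $c+e$. Eve chooses $e$, whose support is $S_w$, and reads the components of $c$ in a set $S_r$, one at a time. Each choice may depend on everything she has seen. Her limits are
$$|S_r|\le\rho_rN,\qquad |S_w|\le\rho_wN,\qquad |S_r\cup S_w|\le\rho N.$$
An *early* adversary completes $S_r$ before delivery. A *late* adversary may also read afterwards, including after the protocol has ended.

**Definition 2.** The *PD channel* delivers messages unchanged in either direction, and shows them to Eve.

## 3 AWTP-PD Protocol

Alice has a message $\mathbf m\in\mathcal M$. The parties have private coins and no shared key. A *message round* is one use of either channel.

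**Definition 3.** An *$(\epsilon,\delta)$-protocol* against a class of adversaries satisfies the following for every adversary in the class.

1. *Secrecy:* her views for any two messages are at statistical distance at most $\epsilon$.
2. *Reliability:* for every message, Bob's output is wrong with probability at most $\delta$.

Secrecy is *perfect* if $\epsilon=0$. With $T$ invocations of length $N$, the *rate* is $\log|\mathcal M|/(TN\log q)$. A family has *positive rate* if its rate stays above a positive constant while $\epsilon,\delta\to0$.

**Lemma 1.** *A protocol that is perfectly secret against adversaries who fix their read sets and errors in advance is perfectly secret against late adversaries.*

*Proof.* Fix a deterministic late adversary and a view consistent with her strategy. The view specifies read sets, errors, values read and public messages. Reading has no effect on Alice or Bob. So this view has the same probability as for the adversary who fixes those read sets and errors in advance. That probability does not depend on the message. ∎

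## 4 Bounds on AWTP-PD Protocols

### 4.1 Upper Bound on Rate

**Theorem 1.** *Let $\Delta\le0$. Consider $(\epsilon,\delta)$-protocols against early adversaries with $2\epsilon+\delta\le1/2$ and any number of invocations of length $N$. Their rate tends to zero as $N\to\infty$.*

*Proof.* Put
$$r=\frac{\rho-\rho_w}{1-\Delta},\qquad u=\frac{q\rho_w}{(q-1)(1-\Delta)},$$
so that $r+u=1$. Fix $0<\nu<1$. Eve treats the components independently:

- with probability $\nu$ she leaves a component alone;
- with probability $(1-\nu)r$ she reads it;
- with probability $(1-\nu)u$ she adds a uniform element of $\Sigma$ to it.

Let $Z$ record the treatments and the values read. Then $\mathsf I(C;C'|Z)\le\nu N\log q$ for every input distribution.

Since $1-\Delta\ge1$, her choices violate the limits with probability $o(1)$. In that event she does nothing instead. By (F1), the resulting channel has $\mathsf I(C;C'|Z)\le(\nu+o(1))N\log q$.

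Let the message $M$ be uniform, and let $V$ consist of the public messages and all outputs $Z$. Secrecy and (F1) give $\mathsf H(M|V)\ge(1-2\epsilon)\log|\mathcal M|-2$. Fano's inequality and (F3) then give
$$(1-2\epsilon-\delta)\log|\mathcal M|\le(\nu+o(1))TN\log q+3.$$
As $\nu$ is arbitrary, the theorem follows. ∎

### 4.2 Bound for Perfect Secrecy

**Theorem 2.** *Let $q=2$ and*
$$0\le\Delta<\min\Big\{\frac{\rho-\rho_w}{20},\frac{1-\rho}{85}\Big\}.$$
*Every $(0,\delta)$-protocol against early adversaries with one invocation and $|\mathcal M|\ge2$ has $\delta\ge1/2-o(1)$ as $N\to\infty$. Any amount of discussion is allowed before and after the invocation.*

The idea is that a perfectly secret protocol hides the message from more symbols than it was designed to. For $\psi:\{\pm1\}^n\to\mathbb R$, write $\psi_R(z)=\sum_{x:x_R=z}\psi(x)$, and let $\|\psi\|_1=\sum_x|\psi(x)|$.

**Lemma 2.** *Suppose $\psi_R\equiv0$ whenever $|R|\le d$. Let $g$ be an integer with $1\le g\le\min\{d/20,(n-d)/85\}$. Then, for a uniformly random set $R$ of size $d+g$,*
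$$\mathbb E\|\psi_R\|_1\le2e^{-2g/5}\|\psi\|_1 .$$

The proof is in Appendix A.

*Proof of Theorem 2.* **Step 1: the adversary.** Put $r=\rho-\rho_w$, so that $\Delta=1-2\rho_w-r$. The hypothesis implies $r>0$ and $0<\rho_w<1/2$. Choose $0<w<\rho_w$ and $g_0$ with
$$1-2w-r<g_0<\min\{r/20,(1-\rho)/85\}.$$
Let $d=\lfloor rN\rfloor$ and $g=\lceil g_0N\rceil$.

Put each position in a set $R$ independently with probability $1-2w$. Add a uniform bit at every other position, and let $E$ be the support of this error. With probability $1-o(1)$,
$$|E|\le\rho_wN\quad\text{and}\quad|R|\le d+g.$$
So an adversary who reads nothing can carry out this experiment up to statistical distance $o(1)$. Let $F$ be the public transcript, and let $J=(R,c_R,F)$.

**Step 2: $J$ hides the message.** Fix two messages $\mathbf m_0,\mathbf m_1$ and a set $E$ with $|E|\le\rho_wN$. Write $\bar E$ for its complement. For each transcript $f$, define
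$$\psi^f(x)=\Pr(c_{\bar E}=x,F=f\mid \mathbf m_0,E)-\Pr(c_{\bar E}=x,F=f\mid \mathbf m_1,E).$$

An adversary may flip $E$ and read any $d$ other positions. Perfect secrecy therefore makes every marginal of $\psi^f$ on at most $d$ positions vanish. Also $|\bar E|-d\ge(1-\rho)N$, so Lemma 2 applies for large $N$.

Given $E$ and $|R|$, the set $R$ is a uniform subset of $\bar E$, independent of $(c,F)$. Shrinking $R$ cannot increase $\|\psi^f_R\|_1$, and $\sum_f\|\psi^f\|_1\le2$. Hence the distributions of $J$ under the two messages are at distance at most $2e^{-2g/5}+o(1)=o(1)$.

**Step 3: Bob learns no more than $J$.** Bob receives $c_R$ on $R$ and fresh uniform bits elsewhere. Fix a value of $J$. Its joint probability with the parties' data splits into two factors. One depends on the message and Alice's coins, and the other on Bob's coins and the bits he received outside $R$.

So Bob's output is independent of the message given $J$. By Step 2, he recovers a uniform choice from $\{\mathbf m_0,\mathbf m_1\}$ with probability at most $1/2+o(1)$. ∎

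## 5 A Protocol that Reaches the Threshold

We describe two building blocks and then the protocol.

### 5.1 Sign Distillation

A *block* consists of a uniform $x\in\{\pm1\}^L$ held by Alice and a string $y$ held by Bob. The string $y$ is $x$ flipped on a set $E$. This set is independent of $x$ and contains each position independently with probability $(1-b)/2$.

The procedure has a real parameter $a\ge1$ and integer parameters $D,K$. Put $\eta=\sqrt{a/L}$. The following is done independently for $j=1,\dots,D$.

1. For $l=1,\dots,K$, Bob independently picks a uniform sign $t_{jl}$, and then a vector $v_{jl}\in\{\pm1\}^L$ with probability proportional to $\exp(\eta t_{jl}\langle v_{jl},y\rangle)$. He publishes the vectors.
2. Alice picks $(l_j,s_j)\in[K]\times\{\pm1\}$, giving $(l,s)$ probability proportional to $\exp(\eta s\langle v_{jl},x\rangle)$. She publishes $l_j$.

Alice outputs $s=(s_1,\dots,s_D)$. Bob outputs the signs $t_j=t_{jl_j}$. Let $F$ be the transcript.

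A *reader* is given $(F,E,x_E)$. She then reads bits of $x$ outside $E$ adaptively, and stops when she likes. If she reads the set $R$, her view is $V=(F,E,x_E,R,x_R)$, and we put $\tau=|R|/L$. It suffices to consider deterministic readers. The posterior $\Pr(s|V)$ then depends on the value of $V$ and not on the strategy.

Define
$$\phi(u)=\frac D8\,e^{-2\sqrt a-2au}.$$

**Lemma 3.** *Let $0<\gamma\le1$ and $a\ge1$. There are $D,K\le L\le e^{O(a)}/\gamma^2$ such that, for all $b\in[\gamma,1]$:*

1. *$\Pr(s_j\ne t_j)\le2e^{-2ab}$ for every $j$;*
2. *$\mathsf H(s|V)\ge\phi(\mathbb E\tau)$ for every reader.*

Thus Bob's error exponent exceeds Eve's whenever she reads, on average, a fraction smaller than $b$. Fix these parameters. The next lemma allows her to move freely between blocks.

**Lemma 4.** *Let $r\in[0,1]$ and $b\in[\gamma,1]$. Run sign distillation on $B$ independent blocks, and let $s$ collect all of Alice's signs. Every reader who reads at most $rBL$ bits in total, in any order, satisfies*
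$$\Pr\big[\Pr(s|V)>2^{-B\phi(r)/2}\big]\le2^{-\Omega(B)}.$$
*The implied constant depends only on $a$.*

The proofs are in Appendices B.1 and B.2.

### 5.2 Hashing Before the Adversary Reads

The leftover hash lemma requires Eve's information to be independent of the hash function. That fails here, and we use the following substitute.

**Lemma 5.** *Let a binary string $s$, a vector $x\in\{\pm1\}^n$ and side information $W$ be jointly distributed. Fix a limit on the number of bits of $x$ that may be read. Suppose every reader who is given $W$ satisfies*
$$\Pr\big[\Pr(s|V)>2^{-\Phi/2}\big]\le\epsilon_0,$$
*where $\Phi\ge\alpha n$ for a constant $\alpha>0$.*

*Let $f$ be an independent $k$-wise independent hash function with $\ell\le\min(\Phi/4,n)$ output bits, where $k\ge\max(4,48/\alpha)$ is an even constant. Consider a reader who is given $(W,f,z)$ before reading. Her views for $z=f(s)$ and for independent uniform $z$ are at distance at most $\epsilon_0+2^{-\Omega(n)}$.*

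The proof is in Appendix B.3. A truncated random polynomial of degree less than $k$ over a binary field can serve as $f$.

### 5.3 AWTP-PD Protocol

Let $\Delta>0$. Set $\gamma=\Delta/2$ and $a=100/\gamma^2$, which gives
$$1152\,a\,e^{2\sqrt a}\le e^{a\gamma/2}.\tag{1}$$
Take $D,K,L$ from Lemma 3, and $k$ from Lemma 5 with $\alpha=\phi(1)/(2L)$. The message has
$$\ell_2=\big\lfloor(1-\rho)N\phi(1)/(16L)\big\rfloor$$
bits.

> **Round 1: Alice → Bob, AWTP.** Alice sends a uniform $c\in\Sigma^N$.
>
> **Round 2: Alice → Bob, PD.** For each $i$, Alice picks a uniform symbol $c_i^*\ne c_i$ and a uniform sign $x_i$. She announces $(c_i,c_i^*)$ if $x_i=1$, and $(c_i^*,c_i)$ otherwise.
>
> **Round 3: Bob → Alice, PD.** Let $I$ be the set of positions whose received symbol is in the announced pair, and let $n=|I|$. For $i\in I$, Bob sets $y_i=1$ if it is the first entry, and $y_i=-1$ otherwise.
> - He announces $I$ in a uniformly random order.
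> - He reveals $y_i$ for the first $\lceil\gamma n/4\rceil$ positions, called the *sample*.
> - He cuts the rest into $B$ blocks of length $L$, ignoring any remainder, and performs step 1 of sign distillation on each.
>
> **Round 4: Alice → Bob, PD.** Alice performs step 2 on each block and obtains $s\in\{\pm1\}^{BD}$. Let $\hat b$ be the larger of $\gamma$ and the sample average of $x_iy_i$. Put
> $$r=\hat b-3\gamma/8,\qquad \Phi=B\phi(r),\qquad p=3e^{-2a(\hat b-\gamma/8)}.$$
> She picks a $k$-wise independent function $f=(f_1,f_2)$, whose parts have $\ell_1=\lfloor\Phi/8\rfloor$ and $\ell_2$ output bits. With her indices she sends $\hat b$, $f$, $f_1(s)$ and $f_2(s)\oplus\mathbf m$.
>
> **Decoding.** Bob searches for a string with hash value $f_1(s)$ within Hamming distance $pBD$ of his own signs. If there is exactly one, he uses it to remove the pad.

For $q=2$, each announced pair is a uniform ordering of $\Sigma$, independent of $c$ and $e$. Bob can then choose the orderings and send them in Round 3, so Round 2 is omitted.

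We analyse the protocol through the *memoryless experiment* with parameters $(n,b)$. In it, $x\in\{\pm1\}^n$ is uniform, and each position belongs to the flip set $E$ independently with probability $(1-b)/2$. The parties run the protocol from the point at which the positions have been ordered. Eve receives $E$, $x_E$ and all subsequent messages, and then reads at most $(b-\gamma)n$ further bits of $x$.

**Lemma 6.** *Suppose leakage and decoding error are at most $\epsilon'$ in the memoryless experiment, for all $(1-\rho)N\le n\le N$ and $b\in[\gamma,1]$. Then against any late adversary they are at most $(N+1)\epsilon'+e^{-2\gamma^2N}$.*

The proof is in Appendix B.4.

For the next two lemmas, note that $|\hat b-b|\le\gamma/8$ except with probability $2^{-\Omega(n)}$. The positions outside the blocks are independent of the blocks. We give them to Eve, and condition on values for which this estimate holds. For large $N$ we have $BL\ge(1-\gamma/2)n$. Consequently
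$$\Phi\ge\alpha n\quad\text{and}\quad\ell_1+\ell_2\le\Phi/4\le n.$$
All implied constants below are uniform in $b$.

**Lemma 7.** *In the memoryless experiment the leakage is $2^{-\Omega(n)}$.*

*Proof.* Since $r\ge b-\gamma/2$,
$$rBL\ge(b-\gamma/2)(1-\gamma/2)n\ge(b-\gamma)n.$$
So Lemma 4 supplies the hypothesis of Lemma 5 with $\epsilon_0=2^{-\Omega(n)}$. For each message, replacing $f(s)$ by an independent uniform string changes Eve's view by at most $2^{-\Omega(n)}$. After this replacement the distribution of her view does not depend on the message. ∎

**Lemma 8.** *In the memoryless experiment the decoding error is $2^{-\Omega(n)}$.*

*Proof.* The expected fraction of signs on which the parties disagree is at most $2e^{-2ab}$, while $p\ge3e^{-2ab}$. The blocks are independent. So $s$ lies in Bob's search ball except with probability $2^{-\Omega(n)}$.

We have $p=3e^{-2ar-a\gamma/2}<1/2$ and $h(p)\le p\log(e/p)\le3ap$. By (1), $Dh(p)\le\phi(r)/16$. The ball therefore has at most $2^{\Phi/16}$ points. Another point of the ball shares the value $f_1(s)$ with probability at most $2^{\Phi/16-\ell_1}=2^{-\Omega(n)}$. ∎

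**Theorem 3.** *For every $q\ge2$ and every channel with $\Delta>0$, the protocol above is an $(\epsilon,\delta)$-protocol against late adversaries with $\epsilon,\delta=2^{-\Omega(N)}$. For large $N$ it carries at least $2^{-O(1/\Delta^2)}$ message bits per channel symbol. It uses one AWTP invocation, and has three message rounds if $q=2$ and four otherwise.*

*Proof.* Secrecy and reliability follow from Lemmas 6–8. The bound on $\ell_2/N$ follows from $1-\rho\ge\Delta$, $\phi(1)\ge e^{-4a}/8$ and $L\le e^{O(a)}/\gamma^2$. ∎

**Corollary 1.** *Over a fixed alphabet of size $q$, a family of one-invocation protocols with positive rate exists if and only if*
$$\rho+\frac{\rho_w}{q-1}<1.$$
*This holds both for early and for late adversaries.*

## 6 AWTP-PD Protocol and SMT-PD

So far Eve could distribute her budget over one long codeword. Now fix $N\ge2$ and let the number $T$ of invocations grow. The components are wires that carry one symbol per invocation, and Eve picks new sets $S_r,S_w$ each time. The condition $\rho<1$ says that in each invocation some wire is neither read nor changed.

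**Theorem 4.** *Fix $N\ge2$, $q\ge2$ and $\rho<1$. There is a $(0,2^{-\Omega(T)})$-protocol against late adversaries that uses $T$ invocations of length $N$ followed by two public messages. It transmits $\ell=\lfloor(400N)^{-N}T/16\rfloor$ bits.*

The idea is that publishing symbols found to be *wrong* never exposes the untouched wire.

*Proof.* **Step 1: the protocol.** Alice sends independent uniform words $c^1,\dots,c^T$. Let $E_u$ be the support of the error in word $u$. Bob picks independent uniform subsets $A_u\subseteq[N]$. He announces each $A_u$ and the symbols of word $u$ that he received on it.

Define
$$\pi_A(E)=2^N\,|\{u:A_u=A,\ E_u=E\}|/T .$$
Alice can compute $\hat\pi=\pi_{[N]}$. She picks a proper subset $A\subset[N]$ that maximizes $\hat\pi(A)(100N)^{|A|}$, and finds
$$\mathcal U=\{u:A_u=A,\ A\subseteq E_u\}.$$

If $|\mathcal U|<4\ell$, she announces failure. Otherwise she encodes the message as $(z_u)_{u\in\mathcal U}$, using two symbols of $\Sigma$ and a code of relative distance at least $1/5$. Such a code exists by the Gilbert–Varshamov bound, as $1-h(1/5)>1/4$. She announces $A$, $\mathcal U$ and
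$$z_u+\sum_{i\notin A}c^u_i\qquad(u\in\mathcal U).$$
Bob subtracts his own sums and decodes.

**Step 2: secrecy.** By Lemma 1 we may fix the read sets and errors in advance. Given the sets $A_u$, both $A$ and $\mathcal U$ are then determined, independently of the words.

For $u\in\mathcal U$, the untouched component lies outside $E_u$, and so outside $A$. It is neither read nor announced by Bob, and it is a one-time pad for $z_u$. Secrecy is perfect.

**Step 3: reliability.** Let $\pi(E)$ be the fraction of words with $E_u=E$, and put $\beta=(200N)^{-N}$. The errors are fixed before the sets $A_u$ are drawn. So, except with probability $2^{-\Omega(T)}$,
$$|\pi_{A'}(E)-\pi(E)|\le2^{-N}\beta/1000\quad\text{for all }A',E.$$

No word has $E_u=[N]$. Some proper subset therefore has $\pi(E)\ge2^{-N}$, and the choice of $A$ gives $\hat\pi(A)\ge\beta/2$. It also gives
$$\sum_{E\supsetneq A}\hat\pi(E)\le\hat\pi(A)\Big(\big(1+\tfrac1{100N}\big)^N-1\Big)\le\frac{\hat\pi(A)}{50}.$$

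Moreover $\sum_E|\pi_A(E)-\hat\pi(E)|\le\hat\pi(A)/250$. Hence $|\mathcal U|\ge2^{-N}\beta T/4\ge4\ell$, and $E_u=A$ for more than $19/20$ of the words in $\mathcal U$. Bob's sum is correct on these words, so he decodes correctly. ∎

In particular, SMT-PD with perfect secrecy is possible for all $t<N$ against an adversary who moves after every bit. This is optimal, since for $t=N$ she reads everything. When $\Delta\le0$, Theorem 1 shows that the rate must tend to zero as $N$ grows.

#### Comparison with known results

| | Alphabet | Invocations | Secrecy | Condition for positive rate |
|---|---|---|---|---|
| [3] | grows with $N$ | one | perfect | $\rho<1$ |
| [4], no discussion | binary | one | statistical | $\rho_r<1-h(\rho_w)$ |
| Theorem 3 | any fixed $q$ | one | statistical, late reading | $\Delta>0$, tight |
| Theorem 4 | any fixed $q$ | many, of fixed length | perfect | $\rho<1$ |

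## 7 Conclusion

For one long codeword over a fixed alphabet, positive rate is possible exactly when $\rho+\rho_w/(q-1)<1$, whether Eve reads during the transmission or after the discussion. In the binary case, perfect secrecy is possible only in a strictly smaller region.

Three questions remain open. We have not determined the capacity against late adversaries. The decoder of Theorem 3 is an exhaustive search, and an efficient one would be valuable. Finally, we do not know the exact threshold for perfect secrecy with one long codeword, even for $q=2$.

## Appendix A: Proof for Section 4

### Proof of Lemma 2

Put $j=20g$ and $k=21g$. Draw $R$ by first choosing a set $A$ of $d-j$ positions and then $k$ more. For each value of $x_A$, the slice $\psi(x_A,\cdot)$ is a function of $n-d+j\ge5k$ variables, and its marginals on at most $j$ variables vanish. Both norms in the lemma are sums over these slices. So we may assume
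$$d=j,\qquad n\ge5k,\qquad\|\psi\|_1=1.$$

Let $\hat\psi(S)=\sum_x\psi(x)\prod_{i\in S}x_i$, which is zero for $|S|\le j$. Let $W_l$ be the average of $\hat\psi(S)^2$ over sets of size $l$. By Cauchy–Schwarz and Parseval,
$$\mathbb E\|\psi_R\|_1^2\le\mathbb E\sum_{S\subseteq R}\hat\psi(S)^2=\sum_{l=j+1}^k\binom klW_l.$$

For independent uniform indices $i_1,\dots,i_l$, define
$$A_l=\mathbb E\Big(\sum_x\psi(x)x_{i_1}\cdots x_{i_l}\Big)^2=\sum_{x,x'}\psi(x)\psi(x')\Big(\frac{\langle x,x'\rangle}n\Big)^l.$$
Then $A_l=0$ for $l\le j$. For $l\le k$, the indices are distinct with probability at least $(4/5)^k$, so $W_l\le(5/4)^kA_l$.

We now use the Chebyshev expansion of a monomial [23]. If $\xi=\cos\theta$ and $Z$ is a sum of $l$ independent uniform signs, then $\xi^l=\mathbb E\cos(Z\theta)$. Here $\cos(z\theta)$ is a polynomial in $\xi$ of degree $|z|$, bounded by one in absolute value.

Take $\xi=\langle x,x'\rangle/n$. The terms with $|Z|\le j$ contribute nothing to $A_l$. Hence, for $j<l\le k$,
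$$A_l\le\Pr(|Z|>j)\le2e^{-j^2/(2k)}.$$
Finally $\sum_{l>j}\binom kl\le2^{kh(1/21)}$, so
$$\mathbb E\|\psi_R\|_1^2\le2\cdot2^{kh(1/21)}(5/4)^ke^{-j^2/(2k)}\le2e^{(4.03+4.69-9.52)g}=2e^{-4g/5}.$$
Taking square roots proves the lemma. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 3

Take $D=\lceil a^2e^{2a}\rceil$. We choose $K$, and then $L$, at the end. The proof has five steps.

**Step 1: an ideal experiment.** Fix $x,y$ and an index $j$. Put $W(v)=\cosh(\eta\langle v,x\rangle)$. Alice picks $(l,s)$ with probability
$$\frac{\exp(\eta s\langle v_{jl},x\rangle)}{2\sum_{l'}W(v_{jl'})}.$$
In the joint probability of Bob's and Alice's choices, replace the sum in this denominator by its mean $K\,\mathbb EW$. The result is again a probability distribution. Doing this for every $j$ defines the *ideal experiment* $P$.

We have $W\ge1$ and
$$\mathbb EW^2\le\mathbb E\cosh(2\eta\langle v,x\rangle)\le(\cosh3\eta)^L\le e^{9a/2}.$$
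For one index $j$, the two distributions are at distance
$$\frac12\,\mathbb E\Big|\frac{\sum_lW(v_{jl})}{K\,\mathbb EW}-1\Big|\le\frac{e^{9a/4}}{\sqrt K}.$$
The whole experiments are therefore within $\zeta=De^{9a/4}/\sqrt K$. Steps 2–4 concern $P$.

Under $P$, the indices $l_j$ are uniform and independent of $x,y$. Given $x,y$ and the indices, the $KD$ vectors, each taken with its signs, are independent. An unselected vector and its sign have the distribution prescribed for Bob. Writing $v_j=v_{jl_j}$, the selected triple $(s_j,t_j,v_j)$ has probability proportional to
$$\exp\big(\eta\langle v_j,\;s_jx+t_jy\rangle\big).\tag{2}$$

The average of (2) over $v_j$ is $(\cosh2\eta)^{L-|E|}$ if $s_j=t_j$, and $(\cosh2\eta)^{|E|}$ otherwise. In particular, the normalizing constant depends only on $E$, and $(s_j,t_j)$ is independent of $x$ given $E$.

**Step 2: Bob's error.** Let $\kappa=\ln\cosh2\eta$, so that $\kappa L=2a-O(a^2/L)$. By Step 1,
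$$\Pr(s_j\ne t_j\mid E)=\frac1{1+e^{\kappa(L-2|E|)}}.\tag{3}$$
The variable $L-2|E|$ is a sum of $L$ independent signs of mean $b$. Hoeffding's lemma gives
$$\Pr(s_j\ne t_j)\le e^{-\kappa bL+\kappa^2L/2}=e^{-2ab+O(a^2/L)}.\tag{4}$$

**Step 3: Eve's uncertainty about one sign.** Let $Q_j$ be the experiment $P$ with $v_j$ replaced by an independent uniform vector. Let $G_j$ consist of all signs of Alice and Bob other than $s_j,t_j$. Put $\theta=\tanh2\eta$, so that $\theta^2L\le4a$. Write $v_j(i)$ for the entries of $v_j$.

Fix $E$, and condition $P$ on $s_j=t_j=\sigma$. By (2), the density of $(x,F,G_j)$ with respect to $Q_j$ is
$$\prod_{i\notin E}\big(1+\sigma\theta\,v_j(i)\,x_i\big).$$

Under $Q_j$, the conditional distribution of $x$ given $(F,G_j,E)$ is proportional to $\exp(\sum_iu_ix_i)$. Each vector other than $v_j$ contributes at most $2\eta$ to $|u_i|$. So the bits are independent, with means $\mu_i$ satisfying $|\mu_i|\le2\eta KD$. The same holds for the unread bits outside $E$ given $(V,G_j)$, because the reader's decisions depend only on what she has seen.

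The density of $(V,G_j)$ is therefore
$$\Lambda_\sigma=\prod_{i\notin E}\big(1+\sigma\theta\,v_j(i)\,z_i\big),\qquad z_i=\mathbb E_{Q_j}[x_i\mid V,G_j].$$
Here $z_i=x_i$ if $i$ was read, and $z_i=\mu_i$ otherwise.

Put $Y=\sum_{i\notin E}v_j(i)z_i$, and assume $L\ge16a$. Using $\ln(1+u)\ge u-u^2/2-|u|^3$ for $|u|\le1/2$, we get
$$\ln\min(\Lambda_+,\Lambda_-)\ge-\theta|Y|-2a\tau-\beta,\qquad\beta=\frac{8a^2K^2D^2}L+\frac{8a^{3/2}}{\sqrt L}.$$

Under $Q_j$, the variable $Y$ is a conditional expectation of $\sum_{i\notin E}v_j(i)x_i$, whose second moment is at most $L$. Thus $\theta\,\mathbb E_{Q_j}|Y|\le2\sqrt a$. Averaging over $E$ as well, Jensen's inequality gives
$$\mathbb E_{Q_j}\min(\Lambda_+,\Lambda_-)\ge\exp\big(-2\sqrt a-2a\,\mathbb E_{Q_j}\tau-\beta\big).$$

Given $E$ and $s_j=t_j$, the common sign is uniform. Since $h(u)\ge2\min(u,1-u)$, its entropy given $(V,G_j)$ is at least $\mathbb E_{Q_j}[\min(\Lambda_+,\Lambda_-)\mid E]$, a quantity that is at most one.

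By (3), the event $s_j=t_j$ has probability at least $1/2$ whenever $|E|\le L/2$. Also $\Pr(|E|>L/2)\le e^{-\gamma^2L/2}$. Conditioning additionally on the product $s_jt_j$ can only lower the entropy, so
$$\mathsf H(s_j|V,G_j)\ge\tfrac12\exp\big(-2\sqrt a-2a\,\mathbb E_{Q_j}\tau-\beta\big)-e^{-\gamma^2L/2}.\tag{5}$$

**Step 4: sequential testing does not help.** Bound (5) involves the number of reads when vector $j$ carries no signal. A reader could make this large for one chosen $j$. We show that she cannot do so for most $j$.

Given $E$, $x$ and the indices, let $d_j$ be the density of $v_j$ under $P$ with respect to the uniform distribution. The sum of (2) over the four sign pairs is at least $4$. Its average over $v_j$ is at most $4(\cosh2\eta)^L\le4e^{2a}$. So $d_j\ge e^{-2a}$.

On the variables $(E,x,F)$, the density of $Q_j$ with respect to $P$ is $1/d_j$. Given $E$, $x$ and the indices, these $D$ densities are independent under $P$. Each has mean one and variance at most $e^{2a}$. Hence, on these variables,
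$$\mathbf{SD}\Big(\frac1D\sum_jQ_j,\;P\Big)\le\frac{e^a}{2\sqrt D}\le\frac1{2a}.$$

Since $\tau\in[0,1]$ is a function of $(E,x,F)$,
$$\frac1D\sum_j\mathbb E_{Q_j}\tau\le\mathbb E_P\tau+\frac1{2a}.$$
The chain rule gives $\mathsf H(s|V)\ge\sum_j\mathsf H(s_j|V,G_j)$. By (5) and convexity,
$$\mathsf H(s|V)\ge\frac4e\,e^{-\beta}\,\phi(\mathbb E_P\tau)-De^{-\gamma^2L/2}.\tag{6}$$

**Step 5: the real experiment.** Passing from $P$ to the real experiment changes $\mathbb E\tau$ and $\Pr(s_j\ne t_j)$ by at most $\zeta$. It changes $\mathsf H(s|V)$ by at most the bound in (F1), with $\log|\mathcal S|=D$.

Now $4/e>1$, $\phi\ge De^{-4a}/8$ on $[0,1]$, and $e^{-2ab}\ge e^{-2a}$. So (4) and (6) imply both claims once $\zeta$, $\beta$ and $e^{-\gamma^2L/2}$ are at most $e^{-Ca}$, for a large absolute constant $C$. This holds for some $K=e^{O(a)}$ and then some $L\le e^{O(a)}/\gamma^2$ with $L\ge\max(D,K,16a)$. Neither choice depends on $b$ or on the reader. ∎

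### B.2 Proof of Lemma 4

First consider one block. Put $\lambda=2a\phi(r)=-\phi'(r)$, and
$$Z=-\log\Pr(s|V)+\lambda\tau\ \ge0.$$
By Lemma 3 and the convexity of $\phi$, every reader has $\mathbb EZ\ge\phi(r)+\lambda r$.

Since $\Pr[-\log\Pr(s|V)>D+u]\le2^{-u}$, we have $\mathbb EZ^2\le C$ for some $C$ that depends only on $a$. Let $\vartheta=\phi(1)/(2C)$. From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, every reader satisfies
$$\mathbb Ee^{-\vartheta Z}\le\exp\big(-\vartheta(\tfrac34\phi(r)+\lambda r)\big).\tag{7}$$

For a partial view $\omega$ of one block, let $U(\omega)$ be the maximum of $\mathbb E[e^{-\vartheta Z}\mid\omega]$ over all ways of continuing to read that block. Stopping at once is allowed. Then:

- reading one more bit cannot increase $U$ in conditional expectation;
- before any reading, the mean of $U$ obeys (7), because the optimal continuations together define a reader.

Now consider $B$ blocks with current partial views $\omega_1,\dots,\omega_B$. Given these, the blocks remain independent. So $\prod_iU(\omega_i)$ is a supermartingale. When the reader stops, it is at least the conditional expectation of $\exp(-\vartheta\sum_iZ_i)$. Therefore
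$$\mathbb E\exp\Big(-\vartheta\sum_iZ_i\Big)\le\exp\big(-\vartheta B(\tfrac34\phi(r)+\lambda r)\big).$$

The posterior of $s$ is the product of the block posteriors, and $\sum_i\tau_i\le rB$. So the event in the lemma implies $\sum_iZ_i<B(\phi(r)/2+\lambda r)$. By Markov's inequality, its probability is at most $e^{-\vartheta B\phi(1)/4}$. ∎

### B.3 Proof of Lemma 5

Fix $W$. There are at most $3^n$ partial assignments $\omega$ to $x$ of positive probability. Call $s$ *light* for $\omega$ if $\Pr(s|W,\omega)\le2^{-\Phi/2}$. Let $\pi(\omega)$ be the total conditional probability of the light strings.

Put $M=2^{\Phi/2-\ell}\ge2^{\Phi/4}$ and $\epsilon_1=2^{-\Phi/16}$. For each $\omega$ and $z$, the variable
$$2^{\Phi/2}\sum_{s\text{ light}}\Pr(s|W,\omega)\,\mathbf 1[f(s)=z]$$
is a sum of $k$-wise independent terms in $[0,1]$, with mean $M\pi(\omega)$. By (F2), it deviates from its mean by $\epsilon_1M$ or more with probability at most
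$$8\big(2k^22^{-\Phi/8}\big)^{k/2}=O(8^{-n}).$$
There are at most $6^n$ pairs $(\omega,z)$. So, except with probability $2^{-\Omega(n)}$ over $f$,
$$\Pr(f(s)=z\mid W,\omega)\ge2^{-\ell}(\pi(\omega)-\epsilon_1)\quad\text{for all }\omega,z.\tag{8}$$

Fix such an $f$. For each $z$, the reader follows a decision tree whose leaves are partial assignments. When $z$ is uniform, the outcome consisting of $z$ and a leaf $\omega$ of its tree has probability $2^{-\ell}\Pr(\omega|W)$. When $z=f(s)$, by (8) its probability is at least $\pi(\omega)-\epsilon_1$ times as large.

The distance between the two views is thus at most $\epsilon_1+\mathbb E[1-\pi(\omega)]$, where the expectation refers to uniform $z$. In that experiment $f$ and $z$ are merely independent coins of the reader. By hypothesis, the average of $1-\pi(\omega)$ over $W$, $f$, $z$ and $\omega$ is at most $\epsilon_0$. ∎

### B.4 Proof of Lemma 6

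Fix a deterministic late adversary. Let $R_0$ be the set she reads before delivery. Let $G$ consist of:

- the set $R_0$ and the error $e$;
- the values $(c_i,c_i^*)$ for $i\in R_0\cup S_w$;
- the announced pairs for all other $i$.

Given her view at delivery, the symbols outside $R_0$ are uniform and independent. For $i\in R_0\cup S_w$, the sign $x_i$ is a fresh coin. For the other $i$, the announced pair is independent of $x_i$. So $x$ is uniform and independent of $G$. Neither depends on the message.

Every $i\notin S_w$ belongs to $I$ and has $y_i=x_i$. A position $i\in S_w$ belongs to $I$ exactly when $c_i^*=c_i+e_i$, and then $y_i=-x_i$. These events are independent, each with probability $1/(q-1)$. Hence $I$ and $E=I\cap S_w$ are determined by $G$. Except with probability $e^{-2\gamma^2N}$,
$$|E|\le\Big(\frac{\rho_w}{q-1}+\gamma\Big)N=(1-\rho-\gamma)N.$$

Condition on such a $G$ and on the signs outside $I$. Then $n=N-|S_w|+|E|\ge(1-\rho)N$. With $b=1-2|E|/n$,
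$$0\le|S_r\setminus S_w|\le\rho N-|S_w|=n-|E|-(1-\rho)N\le(b-\gamma)n.$$
In particular $b\ge\gamma$.

A reader who is given $x_E$ and the messages of Rounds 3 and 4 can reproduce Eve's view. She replays Eve's strategy and reads $x_i$ for each $i\in S_r\setminus S_w$. This keeps her within the read limit of the memoryless experiment.

Now renumber the positions in Bob's random order. Then $E$ becomes a uniform subset of $[n]$ of size $(1-b)n/2$. Given this subset, the order is independent of the renumbered $x$, so the reader can sample it herself. We have arrived at the memoryless experiment conditioned on $|E|=(1-b)n/2$.

This value is the mode of $|E|$, so it has probability at least $1/(n+1)$. Let the reader read nothing for other values. Since she sees $E$, both leakage and error are averages over $E$ of nonnegative conditional quantities. Conditioning therefore increases them by a factor of at most $n+1\le N+1$. ∎
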